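# Tight Complexity Results for Detecting Poor Local Optima in Bayesian Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search for Bayesian structure learning adds, deletes or reverses up to $k$ arcs at a time until no such step improves the score. We ask how hard it is to decide, for a given score function, whether the search can stop at a network that is not optimal. We consider super-structures of bounded degree with $n$ nodes and treewidth $w$. For fixed $w$, an optimal network can then be found in linear time (Ordyniak and Szeider, UAI 2010).

*Results:* There are three regimes. The question can be decided, and the worst local optimum found, in time $2^{O(w^2)}n$ for $k=1$, in time $n^{O(w^2)}$ for $k=2$, and in time $n^{k^{O(w)}}$ for $k\ge 3$. Under the Exponential Time Hypothesis all three bounds are optimal up to the hidden constants, even for maximum degree 5. In particular, the problem is W[1]-hard for every $k\geq2$, and from $k=3$ on the degree of the polynomial must grow exponentially with the treewidth. Without the acyclicity constraint, time $2^{O(w)}n$ suffices for every fixed $k$.

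*Keywords:* Bayesian structure learning, local optima, super-structure, treewidth, Exponential Time Hypothesis

## 1 Introduction

Finding a Bayesian network of maximum score is NP-hard (Chickering 1996), and local search is the usual remedy (Heckerman, Geiger, & Chickering 1995). Ordyniak and Szeider (2010; 2013) studied both exact learning and local search under restrictions on the *super-structure*, the graph of permitted edges (Perrier, Imoto, & Miyano 2008). If its treewidth and maximum degree are bounded, then linear time suffices to find an optimal network. It also suffices to find an improvement that changes at most $k$ arcs.

The reason for taking $k>1$ is to escape poor local optima. It is natural to ask whether a given $k$ achieves this on a given instance. Call a network a *$k$-trap* if it is not optimal but cannot be improved by changing at most $k$ arcs. Local search succeeds from every start, and under every rule for choosing improvements, exactly if there is no $k$-trap.

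We determine the complexity of detecting $k$-traps on super-structures of bounded degree with $n$ nodes and treewidth $w$. Our algorithms also compute the score of the worst local optimum.

(1) For $k=1$, time $2^{O(w^2)}n$ suffices.

(2) For $k=2$, time $n^{O(w^2)}$ suffices.

(3) For $k\ge3$, time $n^{k^{O(w)}}$ suffices. If the number of distinct local scores is bounded, so does time $2^{k^{O(w)}}n$.

Unless the Exponential Time Hypothesis (ETH) fails, these bounds are tight. Below, $F$ is any computable function.

(4) For $k=1$, time $2^{o(w^2)}n^{O(1)}$ is impossible.

(5) For $k=2$, time $F(w)\,n^{o(w^2)}$ is impossible.

(6) For every $k\ge3$, time $F(w)\,n^{k^{w/50}}$ is impossible. For bounded integer scores, time $2^{k^{w/50}}n^{O(1)}$ is impossible.

Thus, on the instances where optimizing is easy, certifying that local search works is not even fixed-parameter tractable. Ordyniak and Szeider suggested that local search for networks is hard because acyclicity is a global condition. For our problem this is provably the reason: Section 6 shows that the three regimes collapse when cycles are allowed.

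To our knowledge, trap detection has not been studied for structure learning. Later parameterized work concerns optimal networks (Ganian & Korchemna 2021), single improvement steps (Grüttemeier, Komusiewicz, & Morawietz 2021), or, for other problems, reaching some local optimum (Ganian et al. 2026). The closest result is due to Lampis (2021), who finds the worst locally optimal cut of a graph of bounded degree with single-exponential dependence on treewidth.

Double-exponential lower bounds in treewidth for problems in NP were first obtained by Foucaud et al. (2024), using Sperner families. Our proof of (6) extends that encoding to ordered partitions. A polynomial whose degree must be exponential in the width is known for coloring parameterized by clique-width (Golovach et al. 2018). Result (6) exhibits this behavior for pathwidth on graphs of bounded degree.

## 2 Preliminaries

### 2.1 Graphs and Tree Decompositions

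We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and $P_D(v)$ for the set of parents of $v$ in a digraph $D$. A *DAG* is an acyclic digraph.

A *tree decomposition* of a graph is a tree whose nodes $t$ carry vertex sets $\chi(t)$, called *bags*. Each edge must lie in a bag, and the bags containing any one vertex must form a nonempty subtree. The *width* is the largest bag size minus one. The *treewidth* is the least possible width, and the *pathwidth* is the least possible width when the tree is a path. A decomposition of width $O(w)$ can be computed in time $2^{O(w)}n$ (Bodlaender et al. 2016).

A rooted decomposition is *nice* if the root and the leaves have empty bags and every non-leaf node is of one of three kinds. A *join node* has two children, both with the same bag as itself. An *introduce node* has one child and adds one vertex to the child's bag. A *forget node* has one child and removes one vertex from the child's bag. A decomposition can be made nice, with the same width and $O(wn)$ nodes, so that each old bag is contained in a new one (cf. Kloks 1994).

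### 2.2 Parameterized Complexity

A problem is *fixed-parameter tractable* for the parameter $w$ if it can be solved in time $F(w)n^{O(1)}$. A W[1]-hard problem has no such algorithm unless FPT = W[1]. We use three facts.

- Deciding whether an $m$-vertex graph has a clique of size $K$ is W[1]-hard for the parameter $K$ (Downey & Fellows 1999).
- Under the ETH, this cannot be decided in time $F(K)m^{o(K)}$ (Chen et al. 2006).
- Under the ETH, 3-colorability of $K$-vertex graphs cannot be decided in time $2^{o(K)}$ (Impagliazzo, Paturi, & Zane 2001).

## 3 Local Optima in Bayesian Structure Learning

We use the model of Ordyniak and Szeider (2010). A *local score function* on a set $V$ of $n$ nodes gives a number $f(v,P)\ge0$ for each $v\in V$ and $P\subseteq V\setminus\{v\}$. Only the positive values are listed. The *score* of a digraph $D$ is $f(D)=\sum_v f(v,P_D(v))$.

The *super-structure* $S_f$ has an edge $uv$ whenever $f(v,P)>0$ for some $P\ni u$. A DAG on $V$ is *admissible* if all its arcs lie on edges of $S_f$.

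A DAG $D'$ is a *$k$-neighbor* of $D$ if it arises by at most $k$ arc additions, deletions and reversals. Equivalently, the two differ on at most $k$ unordered pairs of nodes. A *$k$-local optimum* is an admissible DAG that has no $k$-neighbor of higher score. Only admissible neighbors matter, because an arc outside $S_f$ gives its head the score $0$ and can be omitted. A *$k$-trap* is a $k$-local optimum whose score is not the maximum over all DAGs.

> $k$-TRAP
> *Instance:* A local score function $f$.
> *Question:* Does $f$ have a $k$-trap?

For fixed $k$ the problem is in NP, since a trap together with a better DAG is a certificate.

Let $r$ be the number of distinct values of $f$, counting $0$. If $S_f$ has maximum degree $d$, then $r\le 2^dn+1$. We assume $r\geq2$ and $w\ge1$, and count arithmetic operations on scores at unit cost.

## 4 Algorithms for the Worst Local Optimum

Throughout this section $d$ is fixed, and hidden constants depend only on $d$.

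**Theorem 1.** *Let $S_f$ have maximum degree at most $d$ and treewidth $w$. The lowest and the highest score of a $k$-local optimum can be computed in time*

$$2^{O(w^2)}n\ \text{ if }k=1,\qquad (wr)^{O(w^2)}n\ \text{ if }k=2,\qquad r^{k^{O(w)}}n\ \text{ if }k\ge3.$$

**Corollary 1.** *$k$-TRAP can be decided within the bounds (1)–(3).*

*Proof.* An admissible DAG of maximum score is a $k$-local optimum. So there is a trap exactly if the two scores differ. Moreover, $w,r=O(n)$. □

We describe a network by choosing a parent set $P(v)\subseteq N(v)$ for each $v$. The resulting digraph $D$ may have cycles. Fix a nice tree decomposition of $S_f$. For a tree node $t$, let $V_t$ be the set of vertices that occur in a bag below $t$ but not in $\chi(t)$. An arc of $D$ is

- *inner* at $t$ if it has an end in $V_t$,
- *explicit* at $t$ if both ends are in $\chi(t)$, and
- *outer* at $t$ otherwise.

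Inner and outer arcs share ends only in $\chi(t)$.

The main work is for $k\le2$. Here we first replace each bag by the union of the closed neighborhoods of its vertices, as in Lampis (2021), and then make the decomposition nice. The width remains $O(w)$, and for each edge $uv$ some bag now contains $N[u]\cup N[v]$.

For $k=2$, give each arc $z=(p,q)$ of $D$ the weight

$$\gamma(z)=f(q,P(q)\setminus\{p\})-f(q,P(q))+\max\{0,\ f(p,P(p)\cup\{q\})-f(p,P(p))\}.$$

This is the larger of the score changes caused by deleting $z$ and by reversing it. For $k=1$, put $\gamma(z)=-\infty$.

The *value* of an arc set is $+\infty$ if the set is empty, $\gamma(z)$ if it is $\{z\}$, and $-\infty$ otherwise. The *profile* of an arc set $A$ on a vertex set $B$ is the function

$$\mu_A(X)=\max_{U\subseteq V,\ U\cap B=X}\ \text{value of }\{\,z\in A: z\text{ leaves }U\,\}\qquad(X\subseteq B).$$

Thus $\mu_A(X)=+\infty$ if $A$ has no path from $X$ to $B\setminus X$. Otherwise $\mu_A(X)$ is the largest weight of an arc lying on all such paths, or $-\infty$ if there is no such arc.

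Define $x\otimes(+\infty)=(+\infty)\otimes x=x$, and $x\otimes y=-\infty$ if $x,y<+\infty$. This operation is monotone and gives the value of a disjoint union. Hence

$$\mu_{A\cup A'}=\mu_A\otimes\mu_{A'}$$

whenever $A$ and $A'$ are disjoint and share ends only in $B$.

The *record* of $D$ at $t$ consists of the parent sets of the vertices in $\chi(t)$, and the profiles $\mathrm{in}_t$ and $\mathrm{out}_t$ of the inner and the outer arcs on $\chi(t)$.

**Lemma 1** (tree nodes). *The profiles of $D$ are the unique solution of a system of equations, each of which involves only the records of one tree node and its children.*

*Proof.* At a leaf $\mathrm{in}_t=+\infty$, and at the root $\mathrm{out}_t=+\infty$. At a join node $t$ with children $t_1,t_2$ we have

$$\mathrm{in}_t=\mathrm{in}_{t_1}\otimes\mathrm{in}_{t_2},\qquad \mathrm{out}_{t_1}=\mathrm{out}_t\otimes\mathrm{in}_{t_2},\qquad \mathrm{out}_{t_2}=\mathrm{out}_t\otimes\mathrm{in}_{t_1}.$$

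Let $t$ forget $v$, let $t'$ be its child, and let $A$ be the set of arcs incident with $v$ that are explicit in the larger bag. Then

$$\mathrm{in}_t(X)=\max_{X'\in\{X,\,X\cup\{v\}\}}(\mathrm{in}_{t'}\otimes\mu_A)(X'),\qquad \mathrm{out}_{t'}(X')=\mathrm{out}_t(X'\setminus\{v\}).$$

For an introduce node, exchange $t$ with $t'$ and "in" with "out" in these two equations. The equations determine the inner profiles from the leaves upward, and then the outer profiles from the root downward. □

**Lemma 2** (local tests). *Let $k\le2$. There is a test on single records, running in time $2^{O(w)}$, such that $D$ is a $k$-local optimum if and only if all its records pass.*

*Proof.* From a record we can compute the profile $\mu$ of the whole digraph, even after changing explicit arcs or their weights. For bag vertices $u\ne v$ put

$$\kappa(v,u)=\max\{\mu(X):v\in X,\ u\notin X\}.$$

This is $+\infty$ if $v$ does not reach $u$. Otherwise it is the largest weight of an arc on all paths from $v$ to $u$, or $-\infty$ if there is none. In particular, we can tell whether an explicit arc lies on a cycle. A record fails in each of the following cases.

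(a) Some explicit arc lies on a cycle.

(b) For some $v$ with $N[v]\subseteq\chi(t)$, a change of at most $k$ edges at $v$ raises the score and puts no new arc on a cycle.

(c) We have $k=2$, and the following holds for some edge $uv$ such that $N[u]\cup N[v]\subseteq\chi(t)$ and $(u,v)$ is not an arc. Let $D^*$ arise by creating $(u,v)$ through an addition or a reversal, and give all arcs incident with $u$ or $v$ the weight $-\infty$. Then $\kappa(v,u)$ is finite in $D^*$, and $f(D^*)-f(D)+\kappa(v,u)>0$.

Case (a) occurs somewhere exactly if $D$ has a cycle, so assume that $D$ is acyclic. Case (b) gives an improving neighbor.

In case (c), let $z=(p,q)$ attain $\kappa(v,u)$. Every cycle of $D^*$ uses $(u,v)$, so $D^*-z$ is acyclic. In $D^*-z$ the node $v$ reaches $p$ but not $q$. Therefore $p$ does not reach $q$, and reversing $z$ also gives a DAG. Since $z$ has no end in $\{u,v\}$, the two score changes add up. One of these two DAGs is thus an improving 2-neighbor.

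Conversely, suppose that $D$ has an improving $k$-neighbor and (b) never occurs. Then $k=2$ and the neighbor changes two disjoint pairs. One of the changes raises the score on its own. As (b) does not occur, this change creates an arc $(u,v)$ on a cycle. The other change must delete or reverse an arc lying on all paths from $v$ to $u$ in $D^*$. Hence (c) occurs. □

A profile on $b$ vertices has $2^b$ entries. The next lemma shows that $O(b^2)$ numbers determine them all. This is what separates $k=2$ from $k=3$.

**Lemma 3** (short descriptions). *The profile of an acyclic arc set on a set $B$ of size $b\geq1$ can be encoded with $b^2$ bits if $k=1$, and with $O(b^2\log(br))$ bits if $k=2$. Decoding takes time $2^{O(b)}$.*

*Proof.* For $k=1$ the reachability relation on $B$ suffices. Let $k=2$.

If $x$ reaches $y$, let $C(x,y)$ be the sequence of arcs common to all paths from $x$ to $y$. In a DAG, a concatenation of paths is a path. Hence

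$$e=(p,q)\in C(x,y)\quad\Longrightarrow\quad C(x,y)=C(x,p)\,e\,C(q,y).\tag{$*$}$$

So two sequences with the same $x$ agree up to any arc they share. Likewise, two sequences with the same $y$ agree from any shared arc onward. This is the familiar tree structure of dominators.

For $x\in B$, form the prefix tree of the sequences $C(x,y)$, $y\in B$. Keep only its root, its branching nodes, and the nodes where a sequence ends. The resulting tree $T_x$ has at most $2b$ nodes. The intersection of any of the sequences is represented by their lowest common ancestor. Label each non-root node with the last arc of the prefix it represents.

For an arc $e=(p,q)$, let $B_e$ be the set of those $x\in B$ for which $e$ is a label in $T_x$. Then

$$\sum_e|B_e|\le2b^2.$$

If $B_e\ne\emptyset$, form in the same way a tree $T'_e$ from the reversals of the sequences $C(x,p)\,e$, $x\in B_e$. It has at most $2|B_e|$ nodes. Label each non-root node with the largest weight in the prefix it represents.

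The encoding consists of the reachability relation on $B$ and all these trees, with their labels and the positions where the sequences end. Arcs are named by numbers up to $2b^2$, and there are at most $r^4$ possible weights. So we store $O(b^2)$ items of $O(\log(br))$ bits each.

To recover $\mu(X)$, let $X_0$ be the set of vertices of $X$ that reach $B\setminus X$. Let $Y_0$ be the set of vertices of $B\setminus X$ that are reached from $X$. If these sets are empty, then $\mu(X)=+\infty$. Otherwise let $I$ be the set of arcs on all paths from $X_0$ to $Y_0$.

Suppose that $I\neq\emptyset$, and let $e=(p,q)$ be its last arc. Every $x\in X_0$ reaches $p$, and $q$ reaches every $y\in Y_0$. Since $e$ is last, $(*)$ shows that the sequences $C(q,y)$, $y\in Y_0$, have no common arc. Consequently

$$\bigcap_{y\in Y_0}C(x,y)=C(x,p)\,e\qquad\text{for all }x\in X_0.$$

Thus every vertex of $X_0$ reaches all of $Y_0$, and the lowest common ancestor of $Y_0$ has the same label $e$ in all trees $T_x$, $x\in X_0$. Conversely, this condition implies $e\in I$.

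The condition can be checked from the encoding. If it fails, then $\mu(X)=-\infty$. If it holds, then $X_0\subseteq B_e$ and $I=\bigcap_{x\in X_0}\big(C(x,p)\,e\big)$. So $\mu(X)$ is the label of the lowest common ancestor of $X_0$ in $T'_e$. □

*Proof of Theorem 1.* Let $k\le2$. For each tree node, list all candidate records whose profiles have an encoding as in Lemma 3. A list has length at most $L$, where $L=2^{O(w^2)}$ for $k=1$ and $L=(wr)^{O(w^2)}$ for $k=2$.

Consider the ways to choose one candidate per tree node so that parent sets agree, the equations of Lemma 1 hold, and all tests pass. By the three lemmas, these choices correspond bijectively to the $k$-local optima. The score is a sum of one term $f(v,P(v))$ per forget node, and each condition involves only one tree node and its children. Dynamic programming on the tree therefore finds the minimum and the maximum score in time $L^{O(1)}n$.

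For $k\ge3$ we use different records. Let $D$ be a DAG, and let the digraph $D'$ differ from it on at most $k$ pairs. Then $D'$ is acyclic if and only if there is a labeling $\lambda:V\to\{0,\dots,k\}$ such that

$$\lambda(u)\le\lambda(v)\ \text{ for each arc }(u,v)\text{ of }D',\ \text{ strictly if the arc is not in }D.\tag{$**$}$$

Indeed, under $(**)$ any cycle of $D'$ would lie in $D$. Conversely, if $D'$ is acyclic, take for $\lambda(v)$ the largest number of new arcs on a path ending at $v$.

The record at $t$ now has three parts. The first two follow Ordyniak and Szeider (2010): the parent sets on $\chi(t)$, and the restriction to $\chi(t)$ of the transitive closure of the inner arcs. This relation is updated by taking unions, closures and restrictions. It is irreflexive at all tree nodes exactly if $D$ is acyclic.

The third part is a table indexed by new parent sets $P'$ on $\chi(t)$, labels $\lambda$ on $\chi(t)$, and a number $j\in\{0,\dots,k\}$. Consider the extensions of $P'$ and $\lambda$ to $V_t$ that satisfy $(**)$ on all edges with an end in $V_t$ and change exactly $j$ of these edges. The table entry is the maximum of

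$$\sum_{v\in V_t}\big(f(v,P'(v))-f(v,P(v))\big)$$

over these extensions, or $-\infty$ if there is none.

At a leaf the entry is $0$ for $j=0$ and $-\infty$ otherwise. An introduce node copies the entries of its child. A join node adds the entries of its children and maximizes over the ways to split $j$. A node that forgets $v$ maximizes over $P'(v)$ and $\lambda(v)$, after checking and counting the edges between $v$ and the bag and adding the score change of $v$. An acyclic $D$ is a $k$-local optimum exactly if no entry at the root is positive.

The table has $k^{O(w)}$ entries. A finite entry is a sum of at most $2k$ differences of scores, so it takes one of at most $r^{4k}$ values. The same dynamic program applies with $L=r^{k^{O(w)}}$. □

## 5 Hardness Results

**Theorem 2.** *Fix $k\geq1$, and consider $k$-TRAP on super-structures of maximum degree 5 and pathwidth $w$, with polynomially bounded integer scores. For $k\ge2$ the problem is W[1]-hard for the parameter $w$. Unless the ETH fails, it cannot be solved in time*

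(i) *$2^{o(w^2)}n^{O(1)}$ if $k\le2$;*

(ii) *$F(w)\,n^{o(w^2)}$ if $k=2$;*

(iii) *$2^{k^{w/50}}n^{O(1)}$ if $k\ge3$;*

(iv) *$F(w)\,n^{k^{w/50}}$ if $k\ge3$.*

*Statements* (i) *and* (iii) *hold even if the scores are bounded by a constant depending only on $k$.*

Treewidth never exceeds pathwidth, so the same bounds hold for treewidth.

The reduction has three steps. We first encode a constraint satisfaction instance by switches on a small digraph. We then realize the switches by orientations of a graph of maximum degree 3. Finally, we make every unintended local optimum globally optimal, so that only the intended ones can be traps.

A *valve system* has a set $H$ of *hubs* and a list of *groups*. A group is a nonempty list of *options*, and an option is a nonempty set of *valves*. Each valve belongs to one option and consists of

- a sequence $(H_0,\dots,H_q)$ of disjoint nonempty sets of hubs, with $q\ge1$,
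- an integer *gain*, and
- a *rest position*, which is open or closed.

The *size* of the valve is $3q-2$. When it is open, it supplies all arcs from $H_{j-1}$ to $H_j$ for $1\le j\le q$.

A *selection* picks one option from each group, and the valves of these options are *active*. Inactive valves are closed, and active valves start in their rest positions. The selection is *$k$-stable* if the open valves supply an acyclic digraph on $H$, and if toggling any set of active valves with total size at most $k$ and positive total gain creates a cycle.

A *CSP instance* has $K\ge2$ variables with values in $\{1,\dots,m\}$, and a nonempty set of allowed value pairs for every two variables.

**Lemma 4** (encoding). *From a CSP instance one can construct in polynomial time a valve system that has a $k$-stable selection if and only if the instance is satisfiable. All gains have absolute value at most $m+1$. The number of hubs is $O(\sqrt{Km})$ if $k=1$, $O(\sqrt K)$ if $k=2$, and at most $12\log_kK+O(k)$ if $k\ge3$.*

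*Proof.* There is a group for each variable $i$, with an option for each value $x$. There is also a group for each pair $\{i,j\}$, with an option for each allowed value pair. Such an option *claims* one value for $i$ and one for $j$. We choose the valves so that a selection is $k$-stable exactly if all selected claims agree with the selected values.

A *link* is a valve that rests open and has negative gain. A *probe* rests closed and has positive gain.

For $k\le2$, the hubs form two disjoint sets $A$ and $B$ of equal size. A link *on* $(a,b)\in A\times B$ has the sequence $(\{a\},\{b\})$, and a probe on it has the sequence $(\{b\},\{a\})$. At rest, all arcs go from $A$ to $B$. An open probe forms a cycle with an open link on the same pair. If it is the only open probe and there is no such link, then there is no cycle.

*Case $k=1$.* Assign a different pair in $A\times B$ to each $(i,x)$. The option $x$ for $i$ has a link of gain $-1$ on this pair, and a claim of $x$ for $i$ has a probe of gain $1$ on it. An active probe can be opened without creating a cycle exactly if its claim is false.

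*Case $k=2$.* Assign a different pair to each $(i,+)$ and each $(i,-)$. On these two pairs, the option $x$ for $i$ has links of gains $-x$ and $-(m+1-x)$, respectively. A claim of $x'$ for $i$ has probes of gains $x'$ and $m+1-x'$.

A set of positive gain contains a probe. If it has at most two valves, then toggling it leaves an acyclic digraph exactly if it also contains the active link on the same pair. The two such sets for a claim have gains $x'-x$ and $x-x'$. Neither is positive exactly if $x=x'$.

*Case $k\ge3$.* Put $q=\lfloor(k+3)/6\rfloor$. Then

$$2(3q-2)+1\le k\qquad\text{and}\qquad q+1\ge\max\{2,(k+4)/6\}\ge k^{1/3}.$$

Take two hubs $a,b$ and $(q+1)s$ further hubs. A *code word* is an ordered partition of the further hubs into $q+1$ blocks of size $s$, with $a$ then added to the first block and $b$ to the last. There are at least $((q+1)!)^s\ge k^{(q+1)s/6}$ code words. Choose the least $s$ for which $k^{(q+1)s/6}\ge2K^2$. This gives the stated number of hubs.

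Assign a different code word to each triple $(i,j,\pm)$ with $i\ne j$. The valves are as follows.

- For every $j\neq i$, the option $x$ for $i$ has probes on the code words of $(i,j,+)$ and $(i,j,-)$, with gains $x$ and $m+1-x$.
- A claim of $x'$ for $i$ in the group $\{i,j\}$ has probes on the same two code words, with gains $m+1-x'$ and $x'$.
- One additional group has a single option, consisting of the link $(\{b\},\{a\})$ of gain $-(m+1)$.

An open probe supplies a path from $a$ to $b$, so the link must be closed. Two open probes with different code words create a cycle. To see this, choose $\ell$ so that the unions $U,U'$ of their first $\ell$ blocks differ. Since $|U|=|U'|$, there are $u\in U\setminus U'$ and $u'\in U'\setminus U$. One probe supplies a path from $u$ to $u'$, and the other a path back.

Each code word in use has exactly two active probes, and one probe together with the link has negative gain. So the only sets left to consider consist of the link and both probes of one code word. Such a set has size at most $k$, toggling it leaves an acyclic digraph, and its gain is $x-x'$ or $x'-x$. □

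For the second step, let $G$ be a graph with non-negative integer scores $g(v,P)$, $P\subseteq N(v)$. An acyclic orientation of $G$ is *$k$-stable* if no reversal of at most $k$ edges gives an acyclic orientation of higher score. An orientation is *positive* if every node has a positive score.

**Lemma 5** (orientations). *Let a valve system have $h$ hubs and gains of absolute value less than an integer $\Gamma$. One can construct in polynomial time a graph $G$ of maximum degree 3 and pathwidth at most $4h+O(1)$, with integer scores at most $2k(k+1)\Gamma$, such that $G$ has a positive $k$-stable orientation if and only if the system has a $k$-stable selection.*

*Proof.* Put $M=(k+1)\Gamma$. A *guard* is a node with a demand on the directions of its edges. It scores $2kM$ if the demand is met and $0$ otherwise. We read the direction of an edge as a bit, and may choose for each edge which direction means $1$.

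*Valves.* For a valve $(H_0,\dots,H_q)$, take a path

$$\alpha_1,\beta_1,\sigma_1,\alpha_2,\beta_2,\sigma_2,\dots,\alpha_q,\beta_q$$

with $3q-2$ edges. The bit $1$, meaning open, is the direction from $\alpha_j$ to $\beta_j$, and the direction toward $\sigma_j$ on both edges at $\sigma_j$. The inner nodes of the path are guards demanding equal bits on their two path edges.

For each $j$, add nodes $\alpha'_j,\beta'_j$ and the *fixed arcs*

$$u\to\alpha'_j\to\alpha_j\quad(u\in H_{j-1}),\qquad \beta_j\to\beta'_j\to u\quad(u\in H_j).$$

*Groups.* For a group with $\ell$ options, take a path $c_1,\dots,c_\ell$ with edge bits $z_1,\dots,z_{\ell-1}$, and put $z_0=0$ and $z_\ell=1$. From $c_i$ hang a path with one new node for each valve of the $i$-th option. Join that node to the node $\alpha_1$ of its valve by a *wire*, a path of $k+1$ edges along which the directions meaning $1$ alternate.

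The guard $c_i$ demands that its hanging edge carry the bit $z_i-z_{i-1}$. The nodes of the hanging paths and the inner nodes of the wires are guards demanding equal bits on all their edges. When these demands are met, exactly one option per group carries the bit $1$, and each $\alpha_1$ can read from its wire whether its valve is active.

*Scores.* For a valve of gain $\gamma$, the node $\alpha_1$ scores $\Gamma-\gamma$ if the valve is active and at rest. It scores $M$ if the valve is inactive and closed, and $0$ otherwise. The node $\beta_q$ scores $1$ in the rest position and $1+\Gamma$ in the other position. Each of the two nodes reads the position from its own edge of the valve path. All these scores are at most $M$.

*Degrees.* Call the hubs and the nodes $\alpha'_j,\beta'_j$ *junctions*. Replace each junction by a directed path with one node for each incident fixed arc, placing all entering arcs before all leaving arcs. The new nodes are guards demanding the prescribed directions. This preserves reachability through the junction and yields the graph $G$ of maximum degree 3.

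*Pathwidth.* Before the replacement, deleting the hubs leaves a forest. Each of its trees arises from a path by three rounds of attaching paths, so it has constant pathwidth. Hence the graph before the replacement has a path decomposition with bags of size $h+O(1)$. By repeating bags, assign each edge its own bag containing it.

At a junction, name the nodes for entering arcs $i_1,i_2,\dots$ and those for leaving arcs $o_1,o_2,\dots$, each in the order of their bags. Arrange them as

$$\cdots\to i_2\to i_1\to o_1\to o_2\to\cdots.$$

Put $i_j$ into all bags from that of the $(j-1)$-th entering arc to that of the $j$-th. For $j=1$, start at the first bag containing the junction. Treat the $o_j$ likewise. Each occurrence of a junction is replaced by at most four nodes, so the width is at most $4h+O(1)$.

*Correctness.* Call an orientation *regular* if it meets all demands. It then describes a selection and a position for each valve. The nodes $\sigma_j$ and the inner nodes of the wires are sources or sinks, so they lie on no cycle. After deleting them, the group gadgets are separate trees, and a directed path can pass through $\alpha_j$ and $\beta_j$ exactly if their valve is open. So a regular orientation is acyclic exactly if the open valves supply an acyclic digraph on $H$.

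The positive orientations are the regular ones in which active valves are at rest and inactive valves are closed. They correspond bijectively to the selections. Take one of them and reverse at most $k$ edges, which affects at most $2k$ nodes.

If the result is not regular, a guard loses $2kM$ and each other affected node gains at most $M$. So the score falls.

If the result is regular, the selection is unchanged, since a wire has $k+1$ edges. We have therefore toggled valves of total size at most $k$. An active valve changes the score by its gain, which is less than $\Gamma$. An inactive valve changes it by at most $\Gamma-M=-k\Gamma$, so it cannot take part in an improvement. Thus the two notions of $k$-stability agree. □

The graph $G$ may have many stable orientations that are not positive. The last step attaches a *fuse* that is lit by any node of score $0$. Once the fuse has burnt, the network is globally optimal.

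**Lemma 6** (fuse). *Let $G$ have maximum degree 3, a given path decomposition of width $p$, and integer scores between $0$ and $W\geq1$. One can construct in polynomial time a local score function $f$ that has a $k$-trap if and only if $G$ has a positive $k$-stable orientation. The super-structure $S_f$ has maximum degree at most 5 and pathwidth at most $p+3$, and the scores are integers of magnitude $O(k^3W)$.*

*Proof.* Refine the decomposition so that the nodes $v_1,\dots,v_\nu$ of $G$ appear one at a time, in this order. Obtain $G'$ by adding a path, the fuse, that passes through $v_1,\dots,v_\nu$. It consists of *segments* of $k+2$ edges with new inner nodes. There is one segment before $v_1$, one between each $v_i$ and $v_{i+1}$, and one after $v_\nu$. Keeping $v_i$ in the bags until $v_{i+1}$ appears, and traversing the segments two nodes at a time, gives width at most $p+3$.

Call one direction of each fuse edge *cold* and the other *lit*, so that the cold directions alternate along the fuse. A *wall* is a node with one cold and one lit fuse edge. An inner node of a segment that is not a wall is a source or a sink. Hence:

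> (†) A segment with two consecutive edges in the same state has no edge on a directed cycle.

The *contact* of $v_i$ is the fuse edge immediately after $v_i$. Put $\hat g=(2k^2+1)g+k$ wherever $g>0$, and $\hat g=0$ elsewhere. Let $Q=(2k^2+1)W+k$. For an orientation $D$ of $G'$ define

$$\Phi(D)=\sum_{\substack{v\in V(G)\\ \text{contact of }v\text{ cold}}}\hat g\big(v,P_D(v)\cap V(G)\big)+\#\text{lit edges}+2Q\cdot\#\text{lit contacts}-Q\cdot\#\text{walls}.$$

Charge each fuse edge to its earlier end. Then $\Phi$ is a sum of local terms $\Phi_v(P_D(v))\in[-Q,2Q+1]$. Put $E=2k(3Q+1)+1$ and

$$f(v,P)=\Phi_v(P)+Q+1+E\,|P|\qquad\text{for }P\subseteq N_{G'}(v),$$

with all other values $0$. Then $S_f=G'$.

An admissible DAG that omits an edge of $G'$ can be improved by adding that edge along a topological order. Conversely, starting from an orientation, a $k$-neighbor that omits an edge loses at least $E$ and gains at most $2k(3Q+1)$. On orientations, $f-\Phi$ is constant. So the $k$-local optima of $f$ are exactly the orientations of $G'$ that are $k$-stable for $\Phi$.

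*Claim 1. In a $k$-stable orientation, the fuse is entirely cold or entirely lit.*

Suppose not. If some segment contains both states, light a cold edge that is next to a lit edge within that segment. Otherwise, light the end edge of a cold segment that meets a lit segment. In both cases (†) shows that no cycle arises. The number of walls does not increase, and a contact earns $2Q$ while losing at most $Q$. So $\Phi$ rises, a contradiction.

Every orientation satisfies $\Phi\le2Q\nu+\#\text{fuse edges}$. Equality holds if the fuse is entirely lit, and by (†) such an acyclic orientation exists. An entirely cold fuse gives $\Phi\le Q\nu$. The $k$-traps are therefore exactly the $k$-stable orientations with a cold fuse, and the next claim finishes the proof.

*Claim 2. An orientation $D$ with a cold fuse is $k$-stable if and only if its restriction $D_0$ to $G$ is positive and $k$-stable.*

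By (†), $D$ is acyclic exactly if $D_0$ is, and we assume that both are. If a node has $g$-score $0$, lighting its contact creates no cycle and changes $\Phi$ by $1+2Q-2Q>0$. If at most $k$ reversals improve $D_0$, the same reversals raise $\Phi$ by at least $(2k^2+1)-2k\cdot k>0$. This proves one direction.

Now let $D_0$ be positive and $k$-stable. Reverse at most $k$ edges of $D$ so that the result is acyclic, and let $c$ be the number of lit contacts. The $g$-score of the restriction to $G$ does not rise. Every node of $G$ previously received the summand $k$ in $\hat g$, and $c$ nodes now lose it. So the first sum in $\Phi$ falls by at least $kc$.

For the other terms, consider a maximal run of lit edges. It has at most $k$ edges, and hence at most one contact. If it contains a contact, it reaches neither end of the fuse, so it has two walls and contributes at most $k+2Q-2Q=k$. Otherwise it has at least one wall and contributes at most $k-Q\le0$. All runs together contribute at most $kc$, so $\Phi$ does not rise. □

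*Proof of Theorem 2.* Lemmas 4–6 turn a CSP instance into an equivalent instance of $k$-TRAP. For fixed $k$, this instance has $n=(Km)^{O(1)}$ nodes, maximum degree at most 5, and integer scores of magnitude $O(m)$. Its pathwidth satisfies

$$w^2=O(Km)\ \text{ if }k=1,\qquad w^2=O(K)\ \text{ if }k=2,\qquad w\le48\log_kK+O(1)\ \text{ if }k\ge3.$$

In the last case, $k^{w/50}=O(K^{0.96})$.

The 3-colorability of a $K$-vertex graph is a CSP instance with $m=3$. An algorithm as in (i) or (iii) would decide it in time $2^{o(K)}$.

The existence of a $K$-clique in an $m$-vertex graph with at least one edge is a CSP instance in which the allowed pairs are the pairs of adjacent vertices. For $k\ge2$ the pathwidth is bounded in terms of $K$ alone, which proves W[1]-hardness. An algorithm as in (ii) or (iv) would find the clique in time $F'(K)m^{o(K)}$ for a computable $F'$. □

## 6 Conclusion

We have determined how hard it is to certify that $k$-neighborhood local search cannot get stuck on a super-structure of bounded degree. For $k=1$, the price is that of storing a reachability relation on each bag. For $k=2$, one must store $\Theta(w^2)$ scores, and for $k\ge3$ the number of scores is exponential in $w$.

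All of this is caused by acyclicity. If cycles are allowed, an improving change splits into connected parts, one of which improves the score on its own. Local optimality can then be checked within balls of radius $k$. After enlarging every bag by these balls, records consisting of parent sets alone give time $2^{O(w)}n$ for all fixed $k$ and $d$.

Three questions remain. Our reductions use arbitrary local scores, and we do not know whether the lower bounds persist for BIC or BDe scores computed from data. They also do not cover maximum degrees 3 and 4. Finally, for $k=2$ and boundedly many score values, there is a logarithmic gap between the running time $2^{O(w^2\log w)}n$ and the lower bound of Theorem 2(i).
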